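\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\uT}{\underline T_k}
\newcommand{\Iso}{\mathcal I}

\title{Every Greenbaum model is a perturbed Lanczos run\\ on the original matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
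\maketitle

\begin{abstract}
Greenbaum showed that the tridiagonal matrix computed by Lanczos in finite precision is the exact output for a larger matrix, and Chen showed that this matrix can be taken close to $I\otimes A$.
We prove the converse for worst-case errors.
The tridiagonal matrix produced by $k$ exact steps on any symmetric matrix within $\delta$ of $I\otimes A$, started from $e_1\otimes v$, is reproduced exactly by $k$ steps on $(A,v)$ itself, with suitably chosen errors of absolute size at most $75k\delta$ in the matrix-vector and inner products.
This holds for every real symmetric $A$, with no condition on its dimension or gaps, and it characterizes the possible outputs up to polynomial factors in $k$ in the error level.
It follows that every blurred spectrum of Greenbaum and Strako\v s is realized, and that, for Lipschitz $\phi$, polynomial approximation on small intervals about the eigenvalues governs the best worst-case estimate of $v^\T\phi(A)v$ obtainable from the tridiagonal matrix.
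If inner products must be accurate in the relative sense, a further condition and factor are needed; for positive definite $A$ and small errors the factor is at most twice the condition number.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric and let $v$ be a unit vector.
After $k$ steps, the Lanczos algorithm \cite{Lan50} holds vectors $V_{k+1}=[v_1,\ldots,v_{k+1}]$ and a tridiagonal matrix $\uT\in\R^{(k+1)\times k}$.
When no errors are made, the vectors are orthonormal and
\[
 AV_k=V_{k+1}\uT .
\]
Ritz values, Gauss quadrature estimates, and the residual norms of conjugate gradients are all read from $\uT$.

Rounding errors can change $\uT$ beyond recognition.
The algorithm runs on past step $n$, and it produces repeated ``ghost'' copies of eigenvalues it has already found.
A basic question is therefore which tridiagonal matrices it can produce from a given input.

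The known answers are necessary conditions; see \cite{MS06} for a survey.
Paige \cite{Pai76,Pai80} proved that the three-term recurrence, and the orthogonality of consecutive vectors, survive up to small local errors.
Greenbaum \cite{Gre89} proved that any recurrence with such local errors has the same $\uT$ as exact Lanczos on a larger matrix, whose eigenvalues lie in short intervals about those of $A$.
Chen \cite{Che26}, iterating an augmentation of Paige \cite{Pai10}, recently showed that the larger matrix can be taken to be $I_{k+1}\otimes A+\Delta$, with $\Delta$ linear in the local errors.
Knyazev \cite{Kny26,Kny27} has since minimized this perturbation and bounded it from below for a given run, and Sinha \cite{Sin26} has adapted the construction to blocks.

These theorems pass from a run to a model, but the models are also used in the opposite direction.
Greenbaum and Strako\v s \cite{GS92} replace each eigenvalue by a tight cluster of their own choosing, and find experimentally that exact Lanczos on the result resembles finite precision Lanczos on $A$; see also \cite{CLS24}.
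The backward theorems do not say that such a model corresponds to any run on $A$.
The model has room for $k+1$ orthonormal vectors, whereas $n$ may be far smaller than $k$, so a run on $A$ might obey constraints that the models miss.
Musco, Musco, and Sidford \cite[\S2.2]{MMS18} raise this possibility explicitly when they ask whether finite precision Lanczos can do better than polynomials that are accurate on whole intervals about the eigenvalues.

Earlier results that prescribe the behavior of Lanczos do so by choosing the input.
Scott \cite{Sco79} chooses the starting vector, in exact arithmetic.
\v Simonov\'a and Tich\'y \cite{ST22} identify structured inputs on which floating point Lanczos makes no errors.
Here the input is given, and only the errors are chosen.

\subsection{Aim and organization}

We show that the backward models miss nothing.
Fix $(A,v)$.
Let $\mathcal F_k(\eta)$ be the set of matrices $\uT$ that can be produced with local errors at most $\eta$, and let $\mathcal G_k(\delta)$ be the set produced by exact Lanczos on symmetric matrices within $\delta$ of some $I_m\otimes A$, started from $e_1\otimes v$.
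Then, for every $\eta>0$,
\begin{equation}
 \mathcal G_k\Bigl(\frac{\eta}{75k}\Bigr)\;\subseteq\;\mathcal F_k(\eta)\;\subseteq\;\mathcal G_k\bigl(150k^{7/2}\eta\bigr).
 \label{eq:sandwich}
\end{equation}
The second inclusion is Chen's theorem.
The first is our main result, Theorem~\ref{thm:converse}.
It needs no assumption on $n$, on the gaps or multiplicities of the eigenvalues, or on the size of $\eta$.
Thus any statement about $\uT$ that follows from Paige's local bounds is already true of all sufficiently close backward models.

The scope of the result is limited in three ways.
\begin{enumerate}[label=(\roman*)]
\item The errors are worst-case: they may be anything within the stated bounds. We make no claim about which of them a particular rounding rule commits.
\item The bounds are absolute, as are the local bounds from which the backward theorems start. The relative kernel bounds of \cite{Che26} are slightly more restrictive, and Section~\ref{sec:relative} describes the difference.
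\item It is the tridiagonal matrix that is reproduced. The vectors of the run and of the model lie in different spaces.
\end{enumerate}

Section~\ref{sec:setup} defines runs and models.
Section~\ref{sec:unroll} proves the converse, with no loss at all, when $A$ has no simple eigenvalue.
Simple eigenvalues are the real difficulty.
Section~\ref{sec:weyl} introduces the tool for them, and Section~\ref{sec:converse} proves the main theorem.
Section~\ref{sec:consequences} applies it to blurred spectra, quadratic forms, and conjugate gradients.
Section~\ref{sec:relative} treats relative errors.

\subsection{Notation}

Norms are Euclidean or spectral unless stated otherwise, and $e_j$ is the $j$th coordinate vector.
The distinct eigenvalues of $A$ are $\lambda_1<\cdots<\lambda_d$.
The \emph{weight} $\omega_i$ is the squared norm of the projection of $v$ onto the eigenspace of $\lambda_i$.
Two pairs $(A,v)$ and $(\widehat A,\widehat v)$ \emph{match} if they have the same distinct eigenvalues and the same weights; their multiplicities may differ.
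We write
\[
 \Lambda_\delta:=\bigcup_{i=1}^d[\lambda_i-\delta,\lambda_i+\delta].
\]
Primes label objects and never denote derivatives.

\section{Setup}
\label{sec:setup}

\subsection{Perturbed runs}

\begin{definition}[Run]
\label{def:run}
An \emph{$\eta$-run} of length $k$ on $(A,v)$ consists of unit vectors $v_1=v,v_2,\ldots,v_{k+1}$ and real numbers $\alpha_1,\ldots,\alpha_k$, $\beta_1,\ldots,\beta_{k-1}>0$, $\beta_k\ge0$ such that, with $\beta_0=0$, the local errors
\begin{equation}
 f_j:=Av_j-\beta_{j-1}v_{j-1}-\alpha_jv_j-\beta_jv_{j+1},
 \qquad
 p_j:=\beta_jv_j^\T v_{j+1}
 \label{eq:local}
\end{equation}
satisfy $\norm{f_j}\le\eta$ and $\abs{p_j}\le\eta$ for $1\le j\le k$.
Its \emph{output} is the matrix $\uT$ with diagonal $\alpha_1,\ldots,\alpha_k$, subdiagonal $\beta_1,\ldots,\beta_k$, and superdiagonal $\beta_1,\ldots,\beta_{k-1}$.
The set of outputs is $\mathcal F_k(\eta)$.
\end{definition}

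An $\eta$-run is the same thing as an execution of Algorithm~\ref{alg:lanczos} that reaches step $k$, with $\norm{f_j}\le\eta$ and $\abs{p_j}\le\eta$.
A $0$-run is exact Lanczos.
A finite precision computation with kernel accuracy $\varepsilon$ becomes an $\eta$-run once its vectors are rescaled to unit length, with $\eta$ at most $\varepsilon\norm A$ times a polynomial in $k$ \cite[Lemma~5.1]{Che26}.

\begin{algorithm}[htb]
\caption{Lanczos with errors $f_j$ and $p_j$}
\label{alg:lanczos}
\begin{algorithmic}[1]
\State $v_1\gets v$, $v_0\gets0$, $\beta_0\gets0$
\For{$j=1,\ldots,k$}
 \State $y_j\gets(Av_j-f_j)-\beta_{j-1}v_{j-1}$ \Comment{inexact matrix-vector product}
 \State $\alpha_j\gets v_j^\T y_j-p_j$ \Comment{inexact inner product}
 \State $z_j\gets y_j-\alpha_jv_j$, $\beta_j\gets\norm{z_j}$
 \State \textbf{if} $\beta_j>0$ \textbf{then} $v_{j+1}\gets z_j/\beta_j$ \textbf{else} take any unit $v_{j+1}$ and stop
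\EndFor
\end{algorithmic}
\end{algorithm}

We will use repeatedly that an $\eta$-run for one matrix is an $(\eta+\delta)$-run for any symmetric matrix within $\delta$ of it.

\subsection{Backward models}

\begin{definition}[Model]
A \emph{$\delta$-model} of $(A,v)$ is a pair $(I_m\otimes A+\Delta,\;e_1\otimes v)$, where $m\ge1$ and $\Delta$ is symmetric with $\norm\Delta\le\delta$.
The set of outputs of $0$-runs of length $k$ on $\delta$-models is $\mathcal G_k(\delta)$.
\end{definition}

\begin{theorem}[{Chen \cite[Theorem~5.7]{Che26}}]
\label{thm:chen}
The output of an $\eta$-run of length $k$ on $(A,v)$ is the output of a $0$-run on a model with $m=k+1$, $\operatorname{rank}\Delta\le2k$, and $\norm\Delta\le150k^{7/2}\eta$.
\end{theorem}

Chen states this for computed runs and leaves the polynomial unspecified, but his proof uses only Definition~\ref{def:run}; see also \cite[Proposition~3.2]{Kny26}.
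Inserting $\eta$ into the estimates in his Lemmas 3.4, 5.5, and 5.6 gives $4k^{3/2}\eta$, $16k^{3/2}\eta$, and $71k^{7/2}\eta$, and $\norm\Delta$ is at most twice the last of these.
Our proof of the converse does not use Theorem~\ref{thm:chen}.

An exact run on a $\delta$-model is a $\delta$-run on $(I_m\otimes A,e_1\otimes v)$, and this pair matches $(A,v)$.
Our task is therefore to lower the multiplicities of the eigenvalues without changing the output.

\section{Multiple eigenvalues}
\label{sec:unroll}

In this section, we show that two dimensions per eigenvalue always suffice.
The components of the Lanczos vectors in one eigenspace are the edges of a polyhedral cone, and we develop this cone onto a plane, as in classical geometry.

\begin{lemma}[Unrolling]
\label{lem:unroll}
Suppose that $(\widehat A,\widehat v)$ matches $(A,v)$, and that every simple eigenvalue of $A$ is simple for $\widehat A$.
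For every run on $(\widehat A,\widehat v)$ there is a run on $(A,v)$ with the same output, the same $p_j$, and no larger $\norm{f_j}$.
In each eigenspace of $A$ of dimension at least two, the components of its vectors lie in a plane and have the form
\begin{equation}
 r_j(\cos\theta_j,\sin\theta_j),\qquad r_j\ge0,\quad\theta_1=0,\quad\theta_{j+1}-\theta_j\in[0,\pi],
 \label{eq:polar}
\end{equation}
in an orthonormal basis of that plane.
\end{lemma}

\begin{proof}
The quantities $\norm{v_j}^2$, $p_j$, and $\norm{f_j}^2$ are sums over eigenspaces, so we treat one eigenvalue $\lambda$ at a time.
If $\lambda$ is simple for $A$, copy the components, with the overall sign that makes the first one agree with $v$.

Otherwise, write the components of the given run as $r_j\xi_j$, with $r_j\ge0$ and $\xi_j$ a unit vector in the eigenspace, chosen arbitrarily if $r_j=0$.
Let $\varphi_j\in[0,\pi]$ be the angle between $\xi_j$ and $\xi_{j+1}$.
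Define the new components by \eqref{eq:polar} with $\theta_{j+1}-\theta_j=\varphi_j$, in a basis in which the component of $v$ is $(r_1,0)$.
This preserves lengths and consecutive inner products.

Consider the component of $f_j$.
Its part along $\xi_j$ is
\[
 (\lambda-\alpha_j)r_j-\beta_{j-1}r_{j-1}\cos\varphi_{j-1}-\beta_jr_{j+1}\cos\varphi_j,
\]
and the new component has the same part along $(\cos\theta_j,\sin\theta_j)$.
In both runs the orthogonal part is a sum of two vectors of lengths $\beta_{j-1}r_{j-1}\sin\varphi_{j-1}$ and $\beta_jr_{j+1}\sin\varphi_j$.
In the new run these two vectors point in opposite directions, so their sum is as short as possible.
(For $j=1$, the terms containing $\beta_0$ are absent.)
\end{proof}

\begin{corollary}
\label{cor:multiple}
If $A$ has no simple eigenvalue, then $\mathcal G_k(\delta)\subseteq\mathcal F_k(\delta)$, and only the matrix-vector products need be inexact.
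\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:unroll} with $\widehat A=I_m\otimes A$.
An exact run on a model has $p_j=0$.
\end{proof}

\begin{remark}
Hermitian Lanczos in complex arithmetic, with the real part taken in the formula for $\alpha_j$, is real Lanczos on a matrix of twice the size with no simple eigenvalue.
Corollary~\ref{cor:multiple} therefore settles the complex case.
\end{remark}

\section{The Weyl function of a state}
\label{sec:weyl}

To pass from two dimensions to one, we encode two consecutive Lanczos vectors in a $2\times2$ rational matrix.

A \emph{state} is a triple $(H,u,w)$, where $H\in\R^{N\times N}$ is symmetric, $u,w\in\R^N$, and $\norm u=1$.
Set
\[
 Z:=[u,w],\qquad
 S:=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
 B:=H-2ZSZ^\T=H-2(uw^\T+wu^\T).
\]
The \emph{Weyl function} of the state is
\[
 M(x):=S+2Z^\T(xI-H)^{-1}Z.
\]
As $x\to\infty$,
\begin{equation}
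\begin{gathered}
 M_{11}=\frac{2\norm u^2}{x}+\frac{2u^\T Hu}{x^2}+O(x^{-3}),\\
 M_{12}=1+\frac{2u^\T w}{x}+O(x^{-2}),\qquad
 M_{22}=\frac{2\norm w^2}{x}+O(x^{-2}).
\end{gathered}
\label{eq:expansion}
\end{equation}
The poles of $M$ are eigenvalues of $H$.
Our first lemma shows that $B$ plays the same role for $M^{-1}$.

\begin{lemma}
\label{lem:identities}
For every state,
\begin{align}
 Z^\T(xI-H)^{-1}&=M(x)SZ^\T(xI-B)^{-1},\label{eq:intertwine}\\
 M(x)^{-1}&=S-2SZ^\T(xI-B)^{-1}ZS,\label{eq:inverse}\\
 \det M(x)&=-\det(xI-B)/\det(xI-H).\label{eq:det}
\end{align}
\end{lemma}

\begin{proof}
Let $G_H$ and $G_B$ be the two resolvents, so that $G_H-G_B=2G_HZSZ^\T G_B$.
Then $MSZ^\T G_B=Z^\T G_B+Z^\T(G_H-G_B)$, which is \eqref{eq:intertwine}.
Multiplying \eqref{eq:intertwine} on the right by $2ZS$ gives $MS-I=2MSZ^\T G_BZS$, which is \eqref{eq:inverse}.
Finally, $\det M=-\det(I+2SZ^\T G_HZ)=-\det(I+2G_HZSZ^\T)=-\det(G_H(xI-B))$.
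\end{proof}

An exact Lanczos step consists of two moves, neither of which changes $H$.
The \emph{turn} keeps $u$ and replaces $w$ by $(H-aI)u-w$, where
\[
 a=a(H,u,w):=u^\T Hu-2u^\T w .
\]
The \emph{swap}, defined when $\beta:=\norm w>0$, replaces $(u,w)$ by $(w/\beta,\beta u)$.

\begin{lemma}
\label{lem:moves}
For the turn and the swap respectively, let
\[
 C(x):=\begin{bmatrix}1&x-a\\0&-1\end{bmatrix}
 \qquad\text{and}\qquad
 C(x):=\begin{bmatrix}0&\beta\\1/\beta&0\end{bmatrix}.
\]
If $P$ is the spectral projector of $H$ for an eigenvalue $\lambda$, the move replaces $PZ$ by $PZC(\lambda)$.
It replaces $M$ by $C^\T MC$, and it preserves the eigenvalues of $B$, with their multiplicities.
\end{lemma}

\begin{proof}
The first claim is immediate.
It shows that the new Weyl function and $C^\T MC$, both of which have only simple poles, have the same residues.
It remains to check that $C^\T MC\to S$ as $x\to\infty$.
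For the swap, $C^\T SC=S$.
For the turn, \eqref{eq:expansion} shows that the three entries satisfy
\begin{gather*}
 M_{11}\to0,\qquad (x-a)M_{11}-M_{12}\to1,\\
 (x-a)^2M_{11}-2(x-a)M_{12}+M_{22}\to2(u^\T Hu-2u^\T w-a)=0.
\end{gather*}
The last claim follows from \eqref{eq:det}, because $\det C=-1$.
\end{proof}

We also need to recover a state from its Weyl function.
Call a state \emph{minimal} if $[Z,HZ,\ldots,H^{N-1}Z]$ has rank $N$.
Spectral projectors are polynomials in $H$ of degree less than $N$, so a state is minimal whenever the projections of $u$ and $w$ span each eigenspace.

\begin{lemma}
\label{lem:unique}
Let $(H,u,w)$ be minimal.
\begin{enumerate}[label=(\alph*)]
\item Every state of the same dimension with the same Weyl function equals $(OHO^\T,Ou,Ow)$ for some orthogonal $O$.
\item If the derivative of $M$ in a direction $(\dot H,\dot Z)$, with $\dot H$ symmetric, vanishes identically, then
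\[
 \dot Z=\Omega Z,\qquad\dot H=\Omega H-H\Omega
\]
for a skew-symmetric $\Omega$ that depends continuously on $(H,Z,\dot H,\dot Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K:=[Z,HZ,\ldots,H^NZ]$.
Its first $N$ blocks form a matrix $K_0$ of full row rank, and its last $N$ blocks form $HK_0$.
The blocks $Z^\T H^rZ$ of $K^\T K$ are determined by the expansion of $M$ at infinity.

In (a), the corresponding matrix of the second state $(H_1,u_1,w_1)$ has the same Gram matrix as $K$, so it equals $OK$ for an orthogonal $O$.
Hence $Z_1=OZ$ and $H_1OK_0=OHK_0$, and we cancel $K_0$.

In (b), $\dot K^\T K+K^\T\dot K=0$.
Let $K^+:=K^\T(KK^\T)^{-1}$ and $\Omega:=\dot KK^+$.
Multiplying on the left by $(K^+)^\T$ gives $\dot K=-\Omega^\T K$, and then multiplying on the right by $K^+$ gives $\Omega=-\Omega^\T$.
Thus $\dot K=\Omega K$.
The first block reads $\dot Z=\Omega Z$, and the last $N$ blocks read $\dot HK_0+H\Omega K_0=\Omega HK_0$.
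\end{proof}

\begin{remark}
The tools of this section are classical.
Up to a constant matrix factor, $M$ is the $2\times2$ Lax matrix of a discrete Neumann system \cite{Rag92}; see \cite{Mum84,MV91,FJ21} for its relatives.
Lemma~\ref{lem:unique} is the symmetric case of the uniqueness of minimal realizations \cite{Kal63}.
We were led to $B$ by the dilation in \cite[\S5.3]{Che26}.
Adding the blocks of that dilation with alternating signs gives the vectors $(I-2v_1v_1^\T)\cdots(I-2v_{j-1}v_{j-1}^\T)v_j$, and a turn conjugates $B$ by the reflection $I-2uu^\T$.
\end{remark}

\section{The converse theorem}
\label{sec:converse}

\subsection{Approach sketch}

After unrolling, every eigenvalue is double, and the residues of $M$ have rank two.
A state with a simple eigenvalue has a residue of rank one there.
We cannot just discard a coordinate, because the vectors must keep unit length.

Instead we multiply $M$ by a scalar rational function $h$ that moves the pole at $\lambda_i$ to a nearby eigenvalue of $B$.
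There $M$ is singular by \eqref{eq:det}, so the new residue has rank one.
A scalar factor commutes with $M\mapsto C^\T MC$, so the smaller state makes the same exact steps with the same coefficients (Section~\ref{sec:reduced}).
This is the freedom, familiar from the Neumann system \cite{Mum84}, to place the poles at branch points of the spectral curve.

The main new estimate concerns the errors: an error in the larger state can be imitated by an error of comparable size in the smaller one (Section~\ref{sec:push}).
It applies to eigenvalues whose distance from the others is at least a constant times $k\eta$.
Each remaining eigenvalue has a close neighbor, which can serve as its second copy (Section~\ref{sec:assemble}).

\subsection{Reduced states}
\label{sec:reduced}

Fix $\rho>0$.
Call $i$ \emph{isolated}, and write $i\in\Iso$, if $\abs{\lambda_i-\lambda_l}\ge3\rho$ for all $l\ne i$.
Let
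\[
 D:=\diag(\lambda_1I_2,\ldots,\lambda_dI_2),
\]
and let $D^\circ$ be $D$ with one copy of each isolated eigenvalue deleted.

For a state $(D,u,w)$, let $Z_i\in\R^{2\times2}$ be the block of $Z$ belonging to $\lambda_i$, and list the eigenvalues of $B$ as $\mu_1^-\le\mu_1^+\le\cdots\le\mu_d^-\le\mu_d^+$.
The state is \emph{regular} if every $Z_i$ is nonsingular and
\begin{equation}
 \sum_{i=1}^d\bigl(\abs{\mu_i^--\lambda_i}+\abs{\mu_i^+-\lambda_i}\bigr)\le\rho .
 \label{eq:drift}
\end{equation}
For a regular state, define
\begin{equation}
 h(x):=\prod_{i\in\Iso}\frac{x-\lambda_i}{x-\mu_i^+},
 \qquad
 g(x):=\prod_{i\in\Iso}\frac{x-\mu_i^-}{x-\lambda_i}\prod_{i\notin\Iso}\frac{(x-\mu_i^-)(x-\mu_i^+)}{(x-\lambda_i)^2}.
 \label{eq:hg}
\end{equation}
By \eqref{eq:det}, $g=-h\det M$.
Let $\Sigma$ be the set of eigenvalues of $B$ other than the $\mu_i^+$ with $i\in\Iso$.

\begin{lemma}
\label{lem:bounds}
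For a regular state, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $i\in\Iso$, then $\mu_i^-<\lambda_i<\mu_i^+$. Moreover, $\mu_i^+$ is a simple eigenvalue of $B$, it is not an eigenvalue of $D$, and $g(\mu_i^+)\ge1/2$.
\item If $x\in\Sigma$, or if $x=\lambda_l$ with $l\notin\Iso$, then $0<h(x)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in\{\mu_l^-,\lambda_l,\mu_l^+\}$, and consider indices $i\ne l$ such that $i$ or $l$ is isolated.
By \eqref{eq:drift}, $x$ is at distance at least $2\rho$ from each of $\mu_i^-,\lambda_i,\mu_i^+$.
A factor $(x-\mu_i^\pm)/(x-\lambda_i)$, or its reciprocal, therefore differs from $1$ by at most $\abs{\mu_i^\pm-\lambda_i}/(2\rho)$, and these bounds sum to at most $1/2$.
Consequently,
\begin{equation}
 \text{a product of such factors, using each $\mu_i^\pm$ at most once, lies in $[1/2,2]$.}
 \label{eq:product}
\end{equation}

For (a), let $l\in\Iso$, multiply \eqref{eq:det} by $(x-\lambda_l)^2$, and let $x\to\lambda_l$.
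The left side tends to $4(\det Z_l)^2>0$.
By \eqref{eq:product}, the right side tends to a positive multiple of $-(\lambda_l-\mu_l^-)(\lambda_l-\mu_l^+)$.
Hence $\mu_l^-<\lambda_l<\mu_l^+$.
All other eigenvalues of $B$ and $D$ are at distance at least $2\rho$ from $\mu_l^+$.
In $g(\mu_l^+)$, the factor with index $l$ exceeds $1$, and \eqref{eq:product} bounds the rest.

For (b), \eqref{eq:product} applies to all of $h(x)$ unless $x=\mu_l^-$ with $l\in\Iso$.
In that case the one remaining factor is $(\mu_l^--\lambda_l)/(\mu_l^--\mu_l^+)\in(0,1)$.
\end{proof}

\begin{definition}
A \emph{reduction} of a regular state is a state that has the dimension of $D^\circ$ and has Weyl function $hM$.
\end{definition}

We construct one explicitly.
For $i\in\Iso$, let $\psi_i$ be a unit eigenvector of $B$ for $\mu_i^+$.
Let $H'$ be $D^\circ$ with $\lambda_i$ replaced by $\mu_i^+$ for each $i\in\Iso$, and let $Z'=[u',w']$ have the blocks
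\begin{equation}
 Z_i':=\begin{cases}
 \sqrt{g(\mu_i^+)}\,\bigl[\psi_i^\T u,\;-\psi_i^\T w\bigr]\in\R^{1\times2},&i\in\Iso,\\[3pt]
 \sqrt{h(\lambda_i)}\,Z_i\in\R^{2\times2},&i\notin\Iso.
 \end{cases}
 \label{eq:explicit}
\end{equation}

\begin{lemma}[Reduction]
\label{lem:reduction}
Let $(D,u,w)$ be regular.
\begin{enumerate}[label=(\alph*)]
\item The triple defined by \eqref{eq:explicit} is a minimal state and a reduction.
\item Every reduction $(H',u',w')$ satisfies
\[
 \norm{w'}=\norm w,\qquad a(H',u',w')=a(D,u,w),\qquad\abs{u'^\T w'-u^\T w}\le\rho/2 .
\]
\item A turn or swap takes $(D,u,w)$ to a regular state, and the same move takes any reduction of the old state to a reduction of the new one.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $hM$ tends to $S$ at infinity and has only simple poles.
The pole of $M$ at an isolated $\lambda_i$ is cancelled by $h$.
At $\lambda_i$ with $i\notin\Iso$, the residue is $2h(\lambda_i)Z_i^\T Z_i=2Z_i'^\T Z_i'$.
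For the remaining poles $\mu_i^+$, write $hM=-g\,\adj(M^{-1})$, and recall that the adjugate is linear on $2\times2$ matrices.
With $(\zeta_1,\zeta_2):=(\psi_i^\T u,\psi_i^\T w)$, equation \eqref{eq:inverse} gives the residue
\[
 2g(\mu_i^+)\adj\begin{bmatrix}\zeta_2^2&\zeta_1\zeta_2\\\zeta_1\zeta_2&\zeta_1^2\end{bmatrix}
 =2g(\mu_i^+)\begin{bmatrix}\zeta_1^2&-\zeta_1\zeta_2\\-\zeta_1\zeta_2&\zeta_2^2\end{bmatrix}
 =2Z_i'^\T Z_i' .
\]
Hence $hM=S+2Z'^\T(xI-H')^{-1}Z'$.
If $Z^\T\psi_i$ were zero, then $D\psi_i=B\psi_i=\mu_i^+\psi_i$, contrary to Lemma~\ref{lem:bounds}.
So every block $Z_i'$ has full row rank, which gives minimality.

Next, $h(x)=1+s/x+O(x^{-2})$ with $s:=\sum_{i\in\Iso}(\mu_i^+-\lambda_i)\in[0,\rho]$.
Comparing the expansions \eqref{eq:expansion} of $hM$ and $M$ gives
\[
 \norm{u'}=1,\qquad\norm{w'}=\norm w,\qquad u'^\T H'u'=u^\T Du+s,\qquad u'^\T w'=u^\T w+s/2 .
\]
This completes (a) and proves (b).

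By Lemma~\ref{lem:moves}, a move multiplies each $Z_i$ by a nonsingular matrix and preserves the $\mu_i^\pm$.
It therefore preserves regularity and $h$.
By (b), the state and its reduction have the same matrix $C$.
Since $C^\T(hM)C=h\,C^\T MC$, this proves (c).
\end{proof}

\subsection{Transferring an error to the reduction}
\label{sec:push}

A local error changes $w$ and leaves $u$ alone.
The explicit reduction \eqref{eq:explicit} can be very sensitive to such a change.
The next lemma shows that the sensitive part is only a rotation of coordinates.

\begin{lemma}[Error transfer]
\label{lem:push}
Suppose that $(D,u,w+tb)$ is regular for all $t\in[0,1]$, and let $(H_0',u_0',w_0')$ be a reduction of $(D,u,w)$.
Then $(D,u,w+b)$ has a reduction $(H_1',u_0',w_1')$, with the same unit vector, such that
\[
 \norm{H_1'-H_0'}\le6\norm b,\qquad\norm{w_1'-w_0'}\le2\norm b .
\]
\end{lemma}

\begin{proof}
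All quantities now depend on $t$, and a dot denotes $d/dt$.
The eigenvalues $\mu_i^+$, $i\in\Iso$, are simple, so they are smooth in $t$ and the $\psi_i$ can be chosen smoothly.
The explicit reduction $(H',u',w')$ is then smooth in $t$.
Let $M'=hM$ be its Weyl function, and put $B':=H'-2Z'SZ'^\T$ and $G':=(xI-H')^{-1}$.
Steps 1--4 find a small velocity of the reduced state that produces the correct $\dot M'$.
Step 5 integrates it.

\emph{Step 1: the derivative of $M'$.}
Since $\dot Z=be_2^\T$, equation \eqref{eq:intertwine} gives
\[
 \dot M=MX+X^\T M,\qquad X:=2SZ^\T(xI-B)^{-1}be_2^\T .
\]
Since $\dot B=-2(ub^\T+bu^\T)$, we have $\dot\mu_i^+=-4(\psi_i^\T u)(\psi_i^\T b)$.
Also $\dot h/h=\sum_{i\in\Iso}\dot\mu_i^+/(x-\mu_i^+)$.
Therefore
\begin{equation}
 \dot M'=M'Y+Y^\T M',\qquad
 Y:=X-\sum_{i\in\Iso}\frac{2(\psi_i^\T u)(\psi_i^\T b)}{x-\mu_i^+}\,I_2 .
 \label{eq:Mdot}
\end{equation}
The function $Y$ vanishes at infinity and has simple poles at eigenvalues of $B$.
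Split its partial fraction expansion as $Y=Y_1+Y_2$, where $Y_1$ contains the poles $\mu_i^+$, $i\in\Iso$, and $Y_2$ contains the poles in $\Sigma$.

\emph{Step 2: the poles $\mu_i^+$.}
With $(\zeta_1,\zeta_2):=\psi_i^\T Z$, the residue of $Y$ at $\mu_i^+$ is
\[
 2(\psi_i^\T b)\left(\begin{bmatrix}0&\zeta_2\\0&\zeta_1\end{bmatrix}-\zeta_1I_2\right)
 =-2(\psi_i^\T b)\,e_1[\zeta_1,\,-\zeta_2]
 =2c_ie_1Z_i',
 \qquad c_i:=-\frac{\psi_i^\T b}{\sqrt{g(\mu_i^+)}} .
\]
Let $c$ have the entries $c_i$ in the isolated coordinates of $D^\circ$ and zeros elsewhere.
By Lemma~\ref{lem:bounds}(a),
\begin{equation}
 Y_1=2e_1c^\T G'Z',\qquad\norm c^2\le2\sum_{i\in\Iso}(\psi_i^\T b)^2 .
 \label{eq:Y1}
\end{equation}

\emph{Step 3: the poles in $\Sigma$.}
For $\mu\in\Sigma$, let $P_\mu$ and $P_\mu'$ be the orthogonal projectors onto the kernels of $B-\mu I$ and $B'-\mu I$.
Apply \eqref{eq:inverse} to both states and compare residues in $M^{-1}=h\,(M')^{-1}$.
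This gives
\[
 Z^\T P_\mu Z=h(\mu)\,Z'^\T P_\mu'Z' .
\]
Matrices with equal Gram matrices differ by a partial isometry, so $P_\mu Z=\sqrt{h(\mu)}\,U_\mu P_\mu'Z'$ with $\norm{U_\mu}\le1$.
Set
\[
 b':=\sum_{\mu\in\Sigma}\sqrt{h(\mu)}\,P_\mu'U_\mu^\T P_\mu b .
\]
The terms are mutually orthogonal, and $Z'^\T P_\mu'b'=Z^\T P_\mu b$.
By Lemma~\ref{lem:bounds}(b),
\begin{equation}
 Y_2=2SZ'^\T(xI-B')^{-1}b'e_2^\T,\qquad\norm{b'}^2\le2\sum_{\mu\in\Sigma}\norm{P_\mu b}^2 .
 \label{eq:Y2}
\end{equation}
By \eqref{eq:intertwine} for the reduced state, $M'Y_2=2Z'^\T G'b'e_2^\T$.
The left side equals $M'(Y-Y_1)$, whose coefficients at infinity are continuous in $t$.
So each $Z'^\T(H')^rb'$ is continuous in $t$, and by minimality so is $b'$.

\emph{Step 4: a small velocity.}
Substitute \eqref{eq:Y1} and \eqref{eq:Y2} into \eqref{eq:Mdot}, and use $M'e_1=e_2+2Z'^\T G'u'$.
The result is
\[
 \dot M'=2Z'^\T G'qe_2^\T+2e_2q^\T G'Z'+2Z'^\T G'EG'Z',
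\]
where
\[
 q:=b'+c,\qquad E:=2(u'c^\T+cu'^\T).
\]
The right side is the derivative of the Weyl function at $(H',Z')$ in the direction $(E,\,qe_2^\T)$.
The bounds in \eqref{eq:Y1} and \eqref{eq:Y2} add up to $\norm{b'}^2+\norm c^2\le2\norm b^2$, so
\[
 \norm q\le2\norm b,\qquad\norm E\le4\norm c\le6\norm b .
\]

\emph{Step 5: integration.}
The directions $(\dot H',\dot Z')$ and $(E,qe_2^\T)$ give the same derivative of the Weyl function.
By Lemma~\ref{lem:unique}(b), there is a continuous skew-symmetric $\Omega(t)$ with
\[
 \dot Z'=qe_2^\T+\Omega Z',\qquad\dot H'=E+\Omega H'-H'\Omega .
\]
By Lemma~\ref{lem:unique}(a), there is an orthogonal $O(0)$ such that $(O^\T H'O,O^\T u',O^\T w')$ equals the given reduction at $t=0$.
Extend it by $\dot O=\Omega O$.
Then $O(t)$ is orthogonal, so this triple is a reduction for every $t$.
Its derivative is $(O^\T EO,\,0,\,O^\T q)$.
Integrating over $[0,1]$ proves the lemma.
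\end{proof}

\subsection{Assembling the run}
\label{sec:assemble}

We can now remove the hypothesis on simple eigenvalues from Lemma~\ref{lem:unroll}.

\begin{theorem}[Independence of multiplicities]
\label{thm:multiplicity}
Suppose that $(\widehat A,\widehat v)$ matches $(A,v)$, and let $\eta>0$.
The output of every $\eta$-run of length $k$ on $(\widehat A,\widehat v)$ is the output of a $75k\eta$-run on $(A,v)$.
\end{theorem}

\begin{proof}
Take $\rho:=10k\eta$ in the definitions of Section~\ref{sec:reduced}.

\emph{Step 1: a nondegenerate planar run.}
By Lemma~\ref{lem:unroll}, we may assume that the given run is on $D$, with components \eqref{eq:polar} in the standard basis of each plane.
Its first vector has the weights $\omega_i$.
For small $\tau>0$, modify it as follows.
In each plane, replace $r_j^2$ by $(1-\tau)r_j^2+\tau/d$, and replace each angle increment $\varphi_j$ by $(1-\tau)\varphi_j+\tau\pi/2$.
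Let $v_0$ be $v_1$ rotated by $-\pi/2$ in each plane, and add $\tau$ to each of $\beta_0,\ldots,\beta_k$.

The vectors still have unit length, and every $\beta_j$ is positive.
Writing $v_j^{(i)}$ for the component in the $i$th plane,
\begin{equation}
 \det\bigl[v_j^{(i)},v_{j+1}^{(i)}\bigr]>0\qquad(0\le j\le k,\ 1\le i\le d).
 \label{eq:orientation}
\end{equation}
The errors \eqref{eq:local}, now taken with respect to $D$, are at most $\eta+o(1)$, and $p_0=0$.
Here and below, $o(1)$ refers to $\tau\to0$.

\emph{Step 2: the run as a path of states.}
Step $j$ starts at $(D,v_j,\beta_{j-1}v_{j-1})$.
We turn, with coefficient $a_j=v_j^\T Dv_j-2p_{j-1}$.
We then move the last entry of the state along a straight segment to $\beta_jv_{j+1}$, that is, by the vector
\[
 b_j:=\beta_jv_{j+1}-\bigl((D-a_jI)v_j-\beta_{j-1}v_{j-1}\bigr)=(a_j-\alpha_j)v_j-f_j .
\]
Finally we swap, arriving at $(D,v_{j+1},\beta_jv_j)$.
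Taking the inner product of $f_j$ with $v_j$ gives $a_j-\alpha_j=v_j^\T f_j+p_j-p_{j-1}$.
Hence $b_j=(p_j-p_{j-1})v_j-(I-v_jv_j^\T)f_j$, and
\begin{equation}
 \abs{a_j-\alpha_j}\le3\eta+o(1),\qquad\norm{b_j}\le\sqrt5\,\eta+o(1).
 \label{eq:bj}
\end{equation}

\emph{Step 3: every state on the path is regular.}
Along the $j$th segment, $\det Z_i$ is an affine function of the parameter.
Its values at the two ends are $\beta_{j-1}\det[v_{j-1}^{(i)},v_j^{(i)}]$ and $\beta_j\det[v_j^{(i)},v_{j+1}^{(i)}]$, which are positive by \eqref{eq:orientation}.
Turns and swaps only change its sign.
So no $Z_i$ is ever singular.

By Lidskii's theorem \cite[\S III.4]{Bha97}, the $\ell^1$ distance between the ordered eigenvalues of two symmetric matrices is at most the trace norm of their difference.
Initially $B-D$ has trace norm at most $4\tau$.
Along the $j$th segment $B$ changes by at most $4\norm{b_j}$ in trace norm, and turns and swaps preserve its eigenvalues.
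The left side of \eqref{eq:drift} is therefore always at most $4\sqrt5\,k\eta+o(1)$, which is less than $\rho$ for small $\tau$.

\emph{Step 4: following the path with reductions.}
Let $(H_0',v_1',w_0')$ be the explicit reduction of the initial state, so that $\norm{w_0'}=\tau$.
Suppose that $(H_{j-1}',v_j',w_{j-1}')$ is a reduction of $(D,v_j,\beta_{j-1}v_{j-1})$.
Turn it; by Lemma~\ref{lem:reduction}, the coefficient is $a_j$ and the result is again a reduction.
Lemma~\ref{lem:push} then provides a reduction of $(D,v_j,\beta_jv_{j+1})$ with the same unit vector $v_j'$.
Its last entry has nor $\beta_j$, so we can write it as $(H_j',v_j',\beta_jv_{j+1}')$ with $\norm{v_{j+1}'}=1$.
The two lemmas give
\begin{gather*}
 \norm{H_j'-H_{j-1}'}\le6\norm{b_j},\qquad
 \norm{(H_{j-1}'-a_jI)v_j'-w_{j-1}'-\beta_jv_{j+1}'}\le2\norm{b_j},\\
 \abs{\beta_jv_j'^\T v_{j+1}'}\le\abs{p_j}+\rho/2\le6k\eta+o(1).
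\end{gather*}
A swap continues the induction, with $w_j'=\beta_jv_j'$.
Summing the changes in $H'$ and using \eqref{eq:bj}, we obtain
\[
 \norm{H_0'v_j'-w_{j-1}'-\alpha_jv_j'-\beta_jv_{j+1}'}
 \le\bigl(6\sqrt5\,(j-1)+3+2\sqrt5\bigr)\eta+o(1)\le14k\eta+o(1).
\]

\emph{Step 5: the limit $\tau\to0$.}
Pass to a sequence along which all the unit vectors $v_j'$ converge.
For the initial state, $B\to D$, so $H_0'\to D^\circ$ and $h(x)\to1$ for each nonreal $x$.
Also $w_0'\to0$, and the $\beta_j$ return to their original values.
The limit is thus a $14k\eta$-run on $(D^\circ,v_1')$ with the original output.
The $(1,1)$ entry of the identity $M'=hM$ for the initial state becomes
\[
 v_1'^\T(xI-D^\circ)^{-1}v_1'=\sum_{i=1}^d\frac{\omega_i}{x-\lambda_i},
\]
so $(D^\circ,v_1')$ matches $(A,v)$.

\emph{Step 6: the eigenvalues that are not isolated.}
These form maximal chains in which consecutive gaps are less than $3\rho$, and each chain has at least two members.
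Cut each chain into groups of two or three consecutive eigenvalues.
Let $\chi$ send the members of a group to the midpoint of that group, and let it fix the isolated eigenvalues.
Then $\abs{\chi(\lambda_i)-\lambda_i}\le3\rho$ for all $i$, so the run from Step 5 is a $(14k\eta+3\rho)$-run on $(\chi(D^\circ),v_1')$.

This pair matches $(\chi(A),v)$.
A simple eigenvalue of $\chi(A)$ must be an isolated $\lambda_i$, and so it is simple for $\chi(D^\circ)$.
Lemma~\ref{lem:unroll} therefore gives a $(14k\eta+3\rho)$-run on $(\chi(A),v)$ with the same output.
As a run on $(A,v)$, it has errors at most $14k\eta+6\rho=74k\eta$.
\end{proof}

\begin{theorem}[Converse to Greenbaum's theorem]
\label{thm:converse}
For every real symmetric $A$, every unit vector $v$, every $k\ge1$, and every $\delta>0$,
\[
 \mathcal G_k(\delta)\subseteq\mathcal F_k(75k\delta).
\]
Consequently, \eqref{eq:sandwich} holds.
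\end{theorem}

\begin{proof}
An exact run on a $\delta$-model is a $\delta$-run on $(I_m\otimes A,e_1\otimes v)$, so Theorem~\ref{thm:multiplicity} applies.
The other half of \eqref{eq:sandwich} is Theorem~\ref{thm:chen}.
\end{proof}

\begin{remark}
We do not know whether the factor $k$ in Theorem~\ref{thm:converse} is necessary.
The second inclusion of \eqref{eq:sandwich} does need such a factor.
Take $A=0\in\R^{2\times2}$, $\alpha_j=0$, and $\beta_j=j\eta$, and rotate $v_j$ by $\pi/2$ at each step.
This is an $\eta$-run, and any $\delta$-model with the same output has $\delta\ge\beta_k=k\eta$.
\end{remark}

\section{Consequences}
\label{sec:consequences}

If a compactly supported probability measure $\sigma$ has at least $k$ support points, let $\uT(\sigma)$ hold the recurrence coefficients of its orthonormal polynomials, with $\beta_k=0$ if there are exactly $k$ points.
This is the output of exact Lanczos on any pair with spectral measure $\sigma$.
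It determines, and is determined by, the moments of $\sigma$ of degree at most $2k$; see \cite{MS06}.

\subsection{Blurred spectra}

The first consequence concerns the models of \cite{GS92}, in which the weight of each eigenvalue is spread over a short interval.

\begin{corollary}[Every blurring occurs]
\label{cor:blur}
Let $\delta>0$, and let $\sigma$ be a probability measure with at least $k$ support points.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma=\sum_i\omega_i\sigma_i$, where $\sigma_i$ is a probability measure on $[\lambda_i-\delta,\lambda_i+\delta]$, then $\uT(\sigma)$ is the output of a $75k\delta$-run on $(A,v)$.
\item If $\sigma$ is supported on $\Lambda_\delta$, there is a unit vector $v$ for which (a) applies. For this $v$ and every $L$-Lipschitz function $\phi$, we have $\abs{v^\T\phi(A)v-\int\phi\,d\sigma}\le L\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
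For (a), replace each $\sigma_i$ that has more than $k+1$ support points by its $(k+1)$-point Gauss rule.
The nodes stay in the same interval, and $\uT(\sigma)$ is unchanged.
Now $\sigma$ is the spectral measure of a diagonal matrix, with one entry for each node of each $\sigma_i$, and a suitable unit vector.
Changing the entries that come from $\sigma_i$ to $\lambda_i$ moves the matrix by at most $\delta$ and produces a pair that matches $(A,v)$.
Apply Theorem~\ref{thm:multiplicity}.

For (b), assign each point of $\Lambda_\delta$ to a nearest eigenvalue, and choose $v$ so that $\omega_i$ is the mass assigned to $\lambda_i$.
No mass moves by more than $\delta$.
\end{proof}

If $\sigma$ has exactly $k$ atoms, they are the Ritz values at step $k$, and their masses are the quadrature weights.
Within the constraints in (a), the number of ghost copies of each eigenvalue, their positions, and the division of weight among them can therefore all be prescribed.

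\subsection{Quadratic forms}

In exact arithmetic, Lanczos terminates within $d$ steps, and $\uT$ then determines $v^\T\phi(A)v$ exactly.
One might hope to recover some of this efficiency in finite precision by processing $\uT$ more cleverly, for instance by identifying and removing spurious Ritz values \cite{CW85}.
The next theorem limits every such procedure, even one that knows $A$.

For $\phi:\R\to\R$, define
\[
 E_{2k}(\delta):=\min_{\deg q\le2k}\;\max_{x\in\Lambda_\delta}\abs{\phi(x)-q(x)},
 \qquad
 R_k(\eta):=\inf_Q\;\sup\;\abs{v^\T\phi(A)v-Q(\uT)} .
\]
The infimum is over all real functions $Q$ of the output, which may depend on $A$, $\phi$, and $\eta$.
The supremum is over all unit vectors $v$ and all $\eta$-runs of length $k$ on $(A,v)$.

\begin{theorem}[Optimal use of the output]
\label{thm:quadrature}
Let $\phi$ be $L$-Lipschitz, let $\eta>0$, and set $\delta_-:=\eta/(75k)$ and $\delta_+:=150k^{7/2}\eta$.
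Then
\[
 E_{2k}(\delta_-)-L\delta_-\;\le\;R_k(\eta)\;\le\;E_{2k}(\delta_+)+\sqrt{2k}\,L\delta_+ .
\]
\end{theorem}

\begin{proof}
For the lower bound we may assume $E_{2k}(\delta_-)>0$.
By the alternation theorem \cite[Ch.~3]{Chn66}, the error of the best approximation takes the values $\pm E_{2k}(\delta_-)$, with alternating signs, at points $x_0<\cdots<x_{2k+1}$ of $\Lambda_{\delta_-}$.
The divided difference at these points is a signed measure with alternating signs that annihilates polynomials of degree at most $2k$.
Its positive and negative parts have equal mass; normalize them to probability measures $\sigma_+$ and $\sigma_-$.
Each has $k+1$ atoms, and
\[
 \uT(\sigma_+)=\uT(\sigma_-),\qquad
 \Bigl|\int\phi\,d\sigma_+-\int\phi\,d\sigma_-\Bigr|=2E_{2k}(\delta_-).
\]
By Corollary~\ref{cor:blur}(b), this one matrix is the output of $\eta$-runs on $A$ from two starting vectors whose quadratic forms differ by at least $2E_{2k}(\delta_-)-2L\delta_-$.
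Any $Q$ errs by at least half this amount on one of them.

The upper bound follows from \cite{Che26}.
Let $\sigma$ be the spectral measure of the model in Theorem~\ref{thm:chen}.
It is supported on $\Lambda_{\delta_+}$, and $\abs{v^\T\phi(A)v-\int\phi\,d\sigma}\le\sqrt{2k}\,L\delta_+$ by \cite[Remark~5.8]{Che26}.
Take $Q:=\int q\,d\sigma$, where $q$ is the best approximation on $\Lambda_{\delta_+}$.
This depends only on $\uT$.
\end{proof}

\subsection{Conjugate gradients}

Let $T_j$ be the leading $j\times j$ block of $\uT$.
The Lanczos form of conjugate gradients for $Ax=v$ has the iterates $V_jT_j^{-1}e_1$.

\begin{corollary}
\label{cor:cg}
Let $0<\delta<\lambda_1$, and let $m_k(\delta)$ be the minimum of $\max_{\Lambda_\delta}\abs q$ over polynomials $q$ of degree at most $k$ with $q(0)=1$.
There are a unit vector $v$ and a $75k\delta$-run of length $k$ on $(A,v)$ for which
\[
 \norm{v-AV_jT_j^{-1}e_1}\ge m_k(\delta)-\frac{75k^{3/2}\delta}{\lambda_1-\delta}\qquad(1\le j\le k).
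\]
\end{corollary}

\begin{proof}
We use the extremal measure of \cite{Gre79}.
The optimal polynomial $q_*$ equioscillates at points $x_0<\cdots<x_k$ of $\Lambda_\delta$.
Let $\sigma$ give $x_l$ mass proportional to $1/(x_l\prod_{r\ne l}\abs{x_l-x_r})$.
For $1\le r\le k$, the integral $\int q_*x^r\,d\sigma$ is a multiple of a $k$th divided difference of $x^{r-1}$, so it vanishes.
Hence $\int q^2\,d\sigma\ge\int q_*^2\,d\sigma=m_k(\delta)^2$ for every admissible $q$.

Realize $\uT(\sigma)$ by Corollary~\ref{cor:blur}(b), and let $y:=T_j^{-1}e_1$, so that $\norm y\le1/(\lambda_1-\delta)$.
The number $\beta_j\abs{e_j^\T y}$ is the residual norm of exact conjugate gradients for $\sigma$, so it is at least $m_k(\delta)$.
By \eqref{eq:local},
\[
 v-AV_jy=-\beta_j(e_j^\T y)v_{j+1}-[f_1,\ldots,f_j]\,y,
\]
and $\norm{[f_1,\ldots,f_j]}\le75k^{3/2}\delta$.
\end{proof}

\begin{remark}
For worst-case errors and right-hand sides, this gives the ``pessimistic'' answer to the question in \cite[\S2.2]{MMS18}.
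For large $\kappa$ and $\delta\le\kappa^{-3}$, \cite[Theorem~3 and \S7.2]{MMS18} provides a matrix of dimension $\lfloor\log_2\kappa\rfloor\lceil\ln(1/\delta)\rceil$, with spectrum in $[1/\kappa,1]$, such that every polynomial of degree less than $k$ differs from $1/x$ by at least $1/6$ somewhere on $\Lambda_\delta$, whenever $k<\lfloor\kappa^{1/5}/377\rfloor$.
Then $m_k(\delta)\ge1/(12\kappa)$, and the residuals in Corollary~\ref{cor:cg} stay above $1/(24\kappa)$ for all $k$ steps, although the dimension is only $O(\log\kappa\,\log(1/\delta))$.
\end{remark}

\section{Relative errors and an example}
\label{sec:relative}

Assumptions 2.1 and 2.2 of \cite{Che26} measure the error of each kernel against its operands.
For Algorithm~\ref{alg:lanczos}, in which all other kernels are exact, they require
\begin{equation}
 \norm{f_j}\le\varepsilon\norm A,\qquad\abs{p_j}\le\varepsilon\norm{y_j}.
 \label{eq:relative}
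\end{equation}
The runs in Corollary~\ref{cor:multiple} satisfy these bounds with $\varepsilon=\delta/\norm A$.
In general we need a lower bound on $\norm{y_j}$.

\begin{proposition}
\label{prop:relative}
Consider an $\eta$-run on $A\ne0$, and let
\[
 \gamma:=\max\Bigl\{\lambda_1,\ \min_{j\le k}\,(\alpha_j^2+\beta_j^2)^{1/2}\Bigr\}.
\]
If $0<\eta\le\gamma/4$, then \eqref{eq:relative} holds with $\varepsilon=\max\{\eta/\norm A,\,2\eta/\gamma\}$.
In particular, if $A$ is positive definite and $\eta\le\lambda_1/4$, it holds with $\varepsilon=2\eta/\lambda_1$.
\end{proposition}

\begin{proof}
From $y_j=Av_j-f_j-\beta_{j-1}v_{j-1}$ we get $\norm{y_j}\ge v_j^\T y_j\ge\lambda_1-2\eta$.
From $y_j=\alpha_jv_j+\beta_jv_{j+1}$ we get $\norm{y_j}^2=\alpha_j^2+\beta_j^2+2\alpha_jp_j$, and so $\norm{y_j}\ge(\alpha_j^2+\beta_j^2)^{1/2}-2\eta$.
Together these give $\norm{y_j}\ge\gamma-2\eta\ge\gamma/2$.
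\end{proof}

A small example illustrates Theorem~\ref{thm:converse}, and shows that some condition of this kind is needed.
Let $0<\delta\le1$, $A=\diag(1,-1)$, and
\[
 v_1=v=\tfrac1{\sqrt2}(1,1)^\T,\qquad v_2=\tfrac1{\sqrt2}(1,-1)^\T,\qquad v_3=(1,0)^\T .
\]
Put $\widehat v_2:=e_1\otimes v_2$ and $\widehat v_3:=e_2\otimes v_3$.
Exact Lanczos on $I_2\otimes A+\delta(\widehat v_2\widehat v_3^\T+\widehat v_3\widehat v_2^\T)$, started from $e_1\otimes v$, gives
\[
 (\alpha_1,\alpha_2,\alpha_3)=(0,0,1),\qquad(\beta_1,\beta_2,\beta_3)=(1,\delta,0).
\]
The vectors $v_1,v_2,v_3$ realize this output as a $\delta$-run on $A$, with $f_2=-\delta v_3$, $f_3=-\delta v_2$, $p_2=\delta/\sqrt2$, and no other errors.

Under the relative assumptions of \cite{Che26}, however, $\alpha_j=0$ makes $y_j$ orthogonal to $v_j$ and parallel to $v_{j+1}$, both up to angles $O(\varepsilon)$.
In the plane, $\alpha_1=\alpha_2=0$ then forces the third computed vector to be $\pm v+O(\varepsilon)$, and so $\alpha_3=O(\varepsilon)$.
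For small $\varepsilon$ this output is therefore unattainable, however small $\delta$ is.

\section*{AI Usage}

This paper was written by an AI system.
The proofs have not been machine-checked, and no numerical experiments were run.

\begin{thebibliography}{MMS18}
\small

\bibitem[Bha97]{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[CLS24]{CLS24} E.~Carson, J.~Liesen, and Z.~Strako\v s. Towards understanding CG and GMRES through examples. \emph{Linear Algebra Appl.} 692 (2024), 241--291.

\bibitem[Che26]{Che26} T.~Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268, 2026.

\bibitem[Chn66]{Chn66} E.~W.~Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem[CW85]{CW85} J.~K.~Cullum and R.~A.~Willoughby. \emph{Lanczos Algorithms for Large Symmetric Eigenvalue Computations, Vol.~I}. Birkh\"auser, 1985.

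\bibitem[FJ21]{FJ21} Yu.~N.~Fedorov and B.~Jovanovi\'c. Continuous and discrete Neumann systems on Stiefel varieties as matrix generalizations of the Jacobi--Mumford systems. \emph{Discrete Contin. Dyn. Syst.} 41 (2021), 2559--2599.

\bibitem[Gre79]{Gre79} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.} 33 (1979), 181--194.

\bibitem[Gre89]{Gre89} A.~Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.} 113 (1989), 7--63.

\bibitem[GS92]{GS92} A.~Greenbaum and Z.~Strako\v s. Predicting the behavior of finite precision Lanczos and conjugate gradient computations. \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 121--137.

\bibitem[Kal63]{Kal63} R.~E.~Kalman. Mathematical description of linear dynamical systems. \emph{J. SIAM Control Ser. A} 1 (1963), 152--192.

\bibitem[Kny26]{Kny26} A.~V.~Knyazev. Repeated Lanczos eigenvectors as reflections in Plato's cave. arXiv:2612.00429.

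\bibitem[Kny27]{Kny27} A.~V.~Knyazev. Two-sided bounds on minimal lifted backward errors and bright-dark geometry of Lanczos ghost clusters. arXiv:2612.49607.

\bibitem[Lan50]{Lan50} C.~Lanczos. An iteration method for the solution of the eigenvalue problem of linear differential and integral operators. \emph{J. Res. Nat. Bur. Standards} 45 (1950), 255--282.

\bibitem[MS06]{MS06} G.~Meurant and Z.~Strako\v s. The Lanczos and conjugate gradient algorithms in finite precision arithmetic. \emph{Acta Numer.} 15 (2006), 471--542.

\bibitem[MV91]{MV91} J.~Moser and A.~P.~Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. \emph{Comm. Math. Phys.} 139 (1991), 217--243.

\bibitem[Mum84]{Mum84} D.~Mumford. \emph{Tata Lectures on Theta II}. Birkh\"auser, 1984.

\bibitem[MMS18]{MMS18} C.~Musco, C.~Musco, and A.~Sidford. Stability of the Lanczos method for matrix function approximation. \emph{Proc. SODA}, 2018. Numbering as in arXiv:1708.07788.

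\bibitem[Pai76]{Pai76} C.~C.~Paige. Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. \emph{J. Inst. Math. Appl.} 18 (1976), 341--349.

\bibitem[Pai80]{Pai80} C.~C.~Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. \emph{Linear Algebra Appl.} 34 (1980), 235--258.

\bibitem[Pai10]{Pai10} C.~C.~Paige. An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. \emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 2347--2359.

\bibitem[Rag92]{Rag92} O.~Ragnisco. A discrete Neumann system. \emph{Phys. Lett. A} 167 (1992), 165--171.

\bibitem[Sco79]{Sco79} D.~S.~Scott. How to make the Lanczos algorithm converge slowly. \emph{Math. Comp.} 33 (1979), 239--247.

\bibitem[\v ST22]{ST22} D.~\v Simonov\'a and P.~Tich\'y. When does the Lanczos algorithm compute exactly? \emph{Electron. Trans. Numer. Anal.} 55 (2022). arXiv:2106.02068.

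\bibitem[Sin26]{Sin26} M.~Sinha. Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model. arXiv:2609.08066, 2026.

\end{thebibliography}

\appendix

\section{Dependencies between results}

\begin{center}
\begin{tabular}{ll}
\hline
Result & Uses\\
\hline
Corollary~\ref{cor:multiple} (no simple eigenvalue) & Lemma~\ref{lem:unroll}\\
Lemma~\ref{lem:reduction} (reduction) & Lemmas~\ref{lem:identities}, \ref{lem:moves}, \ref{lem:bounds}\\
Lemma~\ref{lem:push} (error transfer) & Lemmas~\ref{lem:identities}, \ref{lem:unique}, \ref{lem:bounds}, \ref{lem:reduction}\\
Theorem~\ref{thm:multiplicity} (multiplicities) & Lemmas~\ref{lem:unroll}, \ref{lem:moves}, \ref{lem:reduction}, \ref{lem:push}\\
Theorem~\ref{thm:converse}, Corollary~\ref{cor:blur} & Theorem~\ref{thm:multiplicity}\\
Theorem~\ref{thm:quadrature}, Corollary~\ref{cor:cg} & Corollary~\ref{cor:blur}\\
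\hline
\end{tabular}
\end{center}

Chen's Theorem~\ref{thm:chen} enters only in the second inclusion of \eqref{eq:sandwich} and in the upper bound of Theorem~\ref{thm:quadrature}.

\end{document}
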